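# Byzantine-Robust Acceleration up to the Breakdown Point: Power-Law Momentum and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

With a $(b,\kappa)$-robust aggregation rule and $(G,B)$-bounded dissimilarity, robust distributed SGD converges whenever $\kappa B^2<1$, but its number of rounds is linear in the condition number $\chi$. We show that $\kappa B^2$ governs the best achievable *exponent* of $\chi$. Let $\theta=\arccos(\sqrt\kappa B)$. On smooth convex objectives with the Polyak–Łojasiewicz property, a server momentum with power-law weights needs $\tilde{\mathcal O}(\chi^{\pi/(\pi+\theta)})$ rounds with any robust rule. Acceleration thus survives on the entire range $\kappa B^2<1$. This exponent is optimal among all stable methods with time-invariant coefficients, however long their memory. For strongly convex objectives with a Lipschitz Hessian, we also determine exactly the best asymptotic convergence factor of arbitrary adaptive, randomized methods that use the rule as a black box. The factor is given by a conformal map and corresponds to $\Theta(\chi^{\pi/(\pi+2\theta)})$ rounds per digit of accuracy.

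## 1. Introduction

A server that trains a model with untrusted workers usually protects itself by replacing the average of their messages with a robust aggregate. Ruan, Wang and Liu (2026) analyzed the resulting method, R-DSGD, and its local-momentum variant, R-DSGD-M, under $(G,B)$-bounded dissimilarity. They obtained a heterogeneity floor of order $\kappa G^2/(1-\kappa B^2)$. In their bounds, momentum removes the floor caused by noise but leaves the rate unchanged. Even with exact local gradients, halving the error takes order $\chi=L/\mu$ rounds, whereas order $\sqrt\chi$ suffices for strongly convex problems under exact averaging. Two obstacles stand in the way of acceleration.

The first obstacle is *rotation*. When $B>0$, the aggregation error grows with the gradient, so the aggregate may deviate from the gradient by a constant angle. The lower bounds of Ruan et al. are one-dimensional, where the rule can only push the iterate along a line. In higher dimension it can also rotate the gradient, which excites the oscillations of a momentum method.

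The second obstacle is *varying curvature*. On a quadratic, oscillations at different frequencies do not interact. On a general convex objective, slow motion can create fast oscillations. Their large gradients enlarge the permitted aggregation error, which can then be directed against the slow motion.

We quantify both effects. The answers depend on heterogeneity through
$$\alpha:=\sqrt\kappa B\in[0,1),\qquad \theta:=\arccos\alpha\in(0,\pi/2].$$

**Table 1.** Rounds per constant-factor decrease of the error above the floor. Dependence on $\alpha$ outside the exponent is hidden.

| Setting | Methods | Heterogeneity | Rounds | Reference |
|---|---|---|---|---|
| PL | R-DSGD | $\kappa B^2<1$ | $\mathcal O(\chi)$ | Ruan et al. (2026) |
| strongly convex | accelerated | $B=0$ | $\tilde{\mathcal O}(\sqrt\chi)$ | Shi et al. (2025) |
| convex and PL | R-DSGD-P | $\kappa B^2<1$ | $\tilde{\mathcal O}(\chi^{\pi/(\pi+\theta)})$ | Corollary 3.2 |
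| convex and PL | all stable stationary | $0<\kappa B^2<1$ | $\Omega(\chi^{\pi/(\pi+\theta)})$ | Theorem 4.2 |
| strongly convex, Lipschitz Hessian, asymptotic rate | all black-box | $0<\kappa B^2<1$ | $\Theta(\chi^{\pi/(\pi+2\theta)})$ | Theorems 3.3, 4.1 |

**Related work.** The $(b,\kappa)$ condition is due to Allouah et al. (2023a), and the threshold on $\kappa B^2$ appears in Allouah et al. (2023b). Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle and derive accelerated schemes from this view, which we share. Momentum under a relative gradient error $\alpha$ was studied by Lessard et al. (2016), Cyrus et al. (2018), Gannot (2022), Vasin et al. (2023) and Kornilov et al. (2023). The accelerated guarantees we know from this literature require $\alpha$ to shrink as a power of $1/\chi$. We know of no published bound with exponent below one for a fixed $\alpha>0$.

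Several of our tools have clear ancestors:

- A fractional integrator with constant phase margin is Bode's (1945) ideal loop. Yarotsky (2025) uses kernels of this type against sampling noise on quadratics.
- Lemma A.1 is a noncausal multiplier inequality in the sense of Zames and Falb (1968), in a pointwise form reminiscent of Córdoba and Córdoba (2003).
- Conformal maps classically describe iterations for linear systems (Driscoll et al., 1998). Related ideas were applied to games by Azizian et al. (2020) and to exact-gradient optimization by Ugrinovskii et al. (2023).
- Theorem 4.2 builds on the roots-of-unity cycles of Goujaud et al. (2023) and on the duality between cycles and multipliers (Kharitenko and Scherer, 2022).

**Our contributions.**

- **Convergence analysis (upper bounds).** Power-law momentum accelerates R-DSGD polynomially for every $\kappa B^2<1$. It needs no change to the workers or the rule, and it can keep the heterogeneity floor $\mathcal O(\kappa G^2/(1-\kappa B^2))$. A second method attains an explicit asymptotic factor $r(\chi,\alpha)$.
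- **Tightness of analysis (lower bounds).** No black-box method improves on $r(\chi,\alpha)$. On general convex objectives, every stationary method with an exponent below $\pi/(\pi+\theta)$ is unstable or cycles on some instance.

**Paper outline.** Section 2 fixes the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 lists what remains open. The proofs are in Appendices A–C.

**Notation.** Superscripts index rounds, and $\|\cdot\|$ is the Euclidean norm. We identify $\mathbb C^k$ with $\mathbb R^{2k}$. A subscript $\alpha$ on $\mathcal O$ or $\Theta$ marks constants that depend on $\alpha$. The notation $\tilde{\mathcal O}$ also hides logarithms.

## 2. Problem Setup and Algorithmic Framework

### 2.1 Problem Setup

Of the $n$ workers, an unknown set $\mathcal H$ of $h=n-b$ is honest. The goal is to minimize $f:=\frac1h\sum_{i\in\mathcal H}f_i$ over $\mathbb R^d$. We keep the assumptions of Ruan et al. and add convexity of $f$. The individual $f_i$ need not be convex or smooth.

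**Assumption 2.1 (Smoothness and convexity).** The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2 (PL condition).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$. We write $\chi=L/\mu$.

**Assumption 2.3 ($(G,B)$-bounded dissimilarity).** For all $x$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2.$$

**Assumption 2.4 (Stochastic gradients).** Given the past, the honest stochastic gradients are independent and unbiased, and each has variance at most $\sigma^2$.

**Assumption 2.5 ($(b,\kappa)$-robustness).** With $\bar v=\frac1h\sum_{i\in\mathcal H}v_i$, the rule $\mathcal A$ satisfies
$$\|\mathcal A(v_1,\dots,v_n)-\bar v\|^2\le\frac\kappa h\sum_{i\in\mathcal H}\|v_i-\bar v\|^2.$$

### 2.2 The R-DSGD-P Framework

For an order $q\in(0,1)$, let $k_0=1$ and $k_j=k_{j-1}(j-1+q)/j$. Then $\sum_jk_jz^j=(1-z)^{-q}$, and $k_j$ decays like $j^{q-1}$.

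> **Algorithm 1: R-DSGD-P (power-law momentum)**
>
> **Input:** initial model $x^0$, stepsize $\gamma$, order $q$, rule $\mathcal A$.
>
> For $t=0,1,\dots$
> 1. The server broadcasts $x^t$. Honest workers return stochastic gradients $g_i^t$, and the others return arbitrary vectors.
> 2. The server computes $a^t=\mathcal A(g_1^t,\dots,g_n^t)$ and $m^t=\sum_{j=0}^tk_ja^{t-j}$.
> 3. The server sets $x^{t+1}=x^t-\gamma m^t$.

More generally, a **stationary method** is given by power series $P(z)=\sum P_jz^j$ and $Q(z)=\sum Q_jz^j$ with real, absolutely summable coefficients, where $P(0)=1$, $P(1)=0$ and $Q(0)=0$. Its iterates obey
$$\sum_{j\ge0}P_jx^{t-j}+\sum_{j\ge1}Q_ja^{t-j}=0.\tag{1}$$
The method starts from rest: $x^t=x^0$ and $a^t=0$ for $t<0$, and (1) is applied for $t\ge1$. Gradient descent and the constant-parameter heavy-ball and Nesterov methods are stationary. So is Algorithm 1, with $P=(1-z)^{1+q}$ and $Q=\gamma z$.

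**On the scope of the black-box model.** If $G=\sigma=0$, Assumptions 2.3 and 2.5 give
$$\|a^t-\nabla f(x^t)\|\le\alpha\|\nabla f(x^t)\|.\tag{2}$$
Conversely, for two honest workers with objectives $(1\pm B)f$, the robustness inequality is exactly (2). A **black-box method** chooses $x^t$ as any randomized function of $a^0,\dots,a^{t-1}$, and it faces any aggregates that obey (2). Like those of Ruan et al., our lower bounds concern the worst behavior that robustness allows. They do not restrict a server that inspects individual messages or uses further properties of a specific rule.

## 3. Convergence Analysis

### 3.1 Analysis of R-DSGD-P

**Theorem 3.1 (Convex and quadratic cases).** *Let Assumptions 2.1–2.5 hold with $\kappa B^2<1$. Suppose that either*

- *(a) $0<q<\theta/\pi$ and $\rho:=\cos(\pi q)$; or*
- *(b) $f$ is quadratic, $0<q<2\theta/\pi$ and $\rho:=\cos(\pi q/2)$.*

*Put $\delta=\rho-\alpha>0$, $\gamma=\delta^2/(4L)$ and $\tau=(\gamma\mu)^{-1/(1+q)}$. Then, for every $T\ge1$, Algorithm 1 satisfies*
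$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{108\,\tau}{\delta^2T}\|\nabla f(x^0)\|^2+\mathcal E,\qquad \mathcal E:=\frac{12\kappa(G^2+\sigma^2)}{\rho^2-\kappa B^2}+\frac{12\sigma^2}{\delta^2h}.$$

The time constant falls from order $\chi$ to order $\chi^{1/(1+q)}$. In exchange, $1-\kappa B^2$ becomes $\rho^2-\kappa B^2$. Restarting turns this into linear convergence.

**Corollary 3.2.** *Run Algorithm 1 in stages of $T_0=\lceil216\tau/\delta^2\rceil$ rounds. Start each new stage from rest at a uniformly random one of the $T_0$ points queried in the previous stage. The point $\hat x$ selected after $k$ stages satisfies*
$$2\mu\,\mathbb E[f(\hat x)-f^*]\le\mathbb E\|\nabla f(\hat x)\|^2\le2^{-k}\|\nabla f(x^0)\|^2+2\mathcal E .$$
*In case (a), two choices of $q$ are of particular interest.*

1. *If $q=\theta/(2\pi)$, then $T_0=\mathcal O_\alpha(\chi^{2\pi/(2\pi+\theta)})$ and $\rho^2-\kappa B^2\ge(1-\kappa B^2)/2$.*
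2. *If $q=(1-1/\ell)\theta/\pi$ with $\ell=2+\log\chi$, then $\delta\ge(1-\alpha)/\ell$ and*
$$T_0=\mathcal O\Big(\frac{\ell^4}{(1-\alpha)^4}\,\chi^{\pi/(\pi+\theta)}\Big).$$

*In case (b), item 2 holds with $2\theta$ in place of $\theta$.*

### 3.2 Analysis of the Conformal Method

Let $0<\alpha<1$, and consider the compact convex set
$$\Lambda=\bigcup_{\lambda\in[\mu,L]}\{\zeta\in\mathbb C:|\zeta-\lambda|\le\alpha\lambda\}.$$
It collects the complex "curvatures" that the rule can simulate by scaling and rotating the gradient. Let $\Phi$ be the conformal map from the unit disk onto $(\mathbb C\cup\{\infty\})\setminus\Lambda$ with $\Phi(z)=-c/z+\mathcal O(1)$ and $c>0$. By symmetry, $\Phi$ has real coefficients and maps $(0,1)$ onto $(-\infty,(1-\alpha)\mu)$. Define
$$r=r(\chi,\alpha):=\Phi^{-1}(0)\in(0,1).$$
The **conformal method** is the stationary method with
$$P(z)=-\frac rc\,z\,\Phi(rz),\qquad Q(z)=\frac rc\,z.$$

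**Theorem 3.3 (Asymptotic factor).** *Let $f$ be $L$-smooth and $\mu$-strongly convex with an $L_2$-Lipschitz Hessian. Let $\|\nabla f(x^0)\|\le1$, and let the aggregates obey (2). Fix $\bar r\in(r,1)$. There are $T_1$ and $C$, depending only on $L,\mu,L_2,\alpha,\bar r$, such that $T_1$ plain steps $x^{t+1}=x^t-a^t/L$ followed by the conformal method give*
$$\|\nabla f(x^t)\|\le C\,\bar r^{\,t}\quad\text{for all }t.$$
*Moreover, for $\chi\ge2$,*
$$\log(1/r)=\Theta_\alpha\big(\chi^{-\pi/(\pi+2\theta)}\big).\tag{3}$$

### 3.3 Discussions and General Remarks

**The condition $\kappa B^2<1$.** The threshold is the endpoint of a continuous trade-off between heterogeneity and speed.

| $\kappa B^2$ | $\to0$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|---|
| $\pi/(\pi+\theta)$ | $2/3$ | $3/4$ | $4/5$ | $6/7$ | $1$ |
| $\pi/(\pi+2\theta)$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $1$ |

**Convexity cannot be dropped.** Under the PL condition alone, $\Omega(\chi)$ rounds are necessary even with exact gradients (Yue et al., 2023).

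**Comparison with R-DSGD-M.** R-DSGD-M averages before aggregation, which suppresses noise. R-DSGD-P accumulates after aggregation, which increases speed. Its noise terms can be reduced by mini-batching, which divides $\sigma^2$ by the batch size. Since $k_j=\mathbb E\beta^j$ for $\beta\sim\mathrm{Beta}(q,1-q)$, its momentum is a mixture of heavy-ball momenta over all time scales.

## 4. Lower Bounds for the Round Complexity

Throughout this section, $G=\sigma=0$, $0<\alpha<1$ and $L>\mu$.

### 4.1 The Impact of Rotation

**Theorem 4.1.** *For every black-box method and every $T\ge1$, there exist a quadratic $f$ with Hessian eigenvalues in $[\mu,L]$ and $\|\nabla f(x^0)\|=1$, and a strategy for the aggregates obeying (2), such that with probability at least $0.9$,*
$$\|\nabla f(x^T)\|\ge\tfrac14\,r(\chi,\alpha)^T.$$

By Theorems 3.3 and 4.1, the $T$-th root of the minimax error over the class in Theorem 3.3 converges to exactly $r(\chi,\alpha)$. As usual, the dimension is unrestricted.

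Now consider the larger class of convex PL objectives. By Corollary 3.2 and Theorem 4.1, the minimax exponent of $\chi$ there lies between $\pi/(\pi+2\theta)$ and $\pi/(\pi+\theta)$. Since $\sin\theta=\sqrt{1-\kappa B^2}$, this exponent is
$$1-\Theta\big(\sqrt{1-\kappa B^2}\big).$$

**Comparison to previous lower bounds.** The bounds of Ruan et al. concern the floor, which vanishes here. Shi et al. (2025) obtain the classical term $\sqrt\chi$. Theorem 4.1 shows that every fixed $\kappa B^2>0$ costs a further power of $\chi$.

### 4.2 The Impact of Varying Curvature

A **cycle** of a stationary method consists of an $L$-smooth, $\mu$-strongly convex $f$ on some $\mathbb R^d$ and periodic sequences $(x^t,a^t)_{t\in\mathbb Z}$ that satisfy (1) and (2) for all $t$, with $\nabla f(x^t)$ not identically zero.

We call the method **stable** if it has no cycle and $P+\mu Q$ has no zero in the closed unit disk. The second condition is ordinary linear stability on $\mu x^2/2$. R-DSGD-P with the parameters of Theorem 3.1(a) is stable (Appendix C.3).

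**Theorem 4.2.** *Run any stable stationary method from rest on $f(x)=\mu x^2/2$ with exact aggregates. Then*
$$\frac1T\sum_{t=0}^{T-1}|f'(x^t)|^2\ge\frac14|f'(x^0)|^2\qquad\text{whenever}\quad1\le T\le\Big(\frac{\alpha(1-\alpha^2)(\chi-1)}{64}\Big)^{\pi/(\pi+\theta)}.$$

This is the quantity that Theorem 3.1(a) bounds from above. Hence $\pi/(\pi+\theta)$ is the exact exponent for stable stationary methods. It is discontinuous at zero: Nesterov's method has exponent $1/2$ at $\alpha=0$, while every fixed $\alpha>0$ forces more than $2/3$.

**Comparison to previous lower bounds.** Goujaud et al. (2023) prove that the heavy-ball method with exact gradients is either slow or cycles. Theorem 4.2 gives such an alternative, with a sharp exponent, for every choice of $P$ and $Q$ under relative error.

## 5. Conclusion

Robust aggregation under $(G,B)$-bounded dissimilarity permits polynomial acceleration up to the breakdown point, and the angle $\arccos(\sqrt\kappa B)$ determines how much. We have found the optimal asymptotic factor over all black-box methods and the optimal global exponent over stable stationary methods.

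We have not determined the exact global exponent of time-varying or adaptive methods on general convex objectives. Theorem 4.2 does not apply to them, and they may improve on $\pi/(\pi+\theta)$. We have also not optimized the logarithms or the powers of $1-\alpha$.

## References

- Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., Stephan, J. (2023a). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*.
- Allouah, Y., Guerraoui, R., Gupta, N., Pinot, R., Rizk, G. (2023b). Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.
- Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G. (2020). Accelerating smooth games by manipulating spectral shapes. *AISTATS*.
- Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.
- Córdoba, A., Córdoba, D. (2003). A pointwise estimate for fractionary derivatives with applications to partial differential equations. *PNAS*.
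- Cyrus, S., Hu, B., Van Scoy, B., Lessard, L. (2018). A robust accelerated optimization algorithm for strongly convex functions. *ACC*.
- Driscoll, T. A., Toh, K.-C., Trefethen, L. N. (1998). From potential theory to matrix iterations in six steps. *SIAM Review*.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Gannot, O. (2022). A frequency-domain analysis of inexact gradient methods. *Mathematical Programming*.
- Gaucher, R., Dieuleveut, A., Hendrikx, H. (2026). From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329.
- Goujaud, B., Taylor, A., Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
- Kharitenko, A., Scherer, C. (2022). On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv preprint.
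- Kornilov, N., et al. (2023). Intermediate gradient methods with relative inexactness. arXiv:2310.00506.
- Lessard, L., Recht, B., Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*.
- Ruan, B., Wang, X., Liu, Y.-F. (2026). Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179.
- Shi, Q., Peng, J., Yuan, K., Wang, X., Ling, Q. (2025). Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. *JMLR*.
- Ugrinovskii, V., Petersen, I. R., Shames, I. (2023). A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*.
- Vasin, A., Gasnikov, A., Dvurechensky, P., Spokoiny, V. (2023). Accelerated gradient methods with absolute and relative noise in the gradient. *Optimization Methods and Software*.
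- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Yarotsky, D. (2025). Corner gradient descent. arXiv:2504.12519.
- Yue, P., Fang, C., Lin, Z. (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.
- Zames, G., Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*.

## A. Proof of the Convergence Results for R-DSGD-P

We first bound the accumulated gradient by the accumulated error. These bounds are deterministic and hold for arbitrary vectors $a^t$. The robustness of the rule enters only in Section A.2.

### A.1 Technical Lemmas and Notations

Write $f^t=f(x^t)$, $g^t=\nabla f(x^t)$ and $e^t=a^t-g^t$. For a sequence $v$, put $\|v\|_T^2=\sum_{t=0}^{T-1}\|v^t\|^2$ and $\hat v(z)=\sum_{t\ge0}v^tz^t$. Norms and inner products of sequences without a subscript are taken in $\ell_2(\mathbb Z)$.

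Expand $(1-z)^q=1-\sum_{j\ge1}c_jz^j$ and $(1-z)^{-1-q}=\sum_{j\ge0}K_jz^j$. The binomial series gives
$$c_j=\frac qj\prod_{i=1}^{j-1}\Big(1-\frac qi\Big),\qquad K_j=\prod_{i=1}^j\Big(1+\frac qi\Big).$$
The $c_j$ are positive and decreasing, and they sum to one. The $K_j$ are increasing. Moreover,
$$c_jK_{j-1}\le\frac qj,\qquad\sum_{j>J}c_j=\prod_{i=1}^J\Big(1-\frac qi\Big)\le(J+1)^{-q}.\tag{4}$$

Define the fractional difference and its adjoint by
$$(Dv)^t=v^t-\sum_{j\ge1}c_jv^{t-j},\qquad(D^*v)^t=v^t-\sum_{j\ge1}c_jv^{t+j}.$$
On the unit circle, the symbol $(1-z)^q$ has argument in $[-\pi q/2,\pi q/2]$. Parseval's identity therefore gives
$$\|D^*v\|=\|Dv\|,\qquad\langle Dv,D^*v\rangle=\langle D^2v,v\rangle\ge\cos(\pi q)\|Dv\|^2.\tag{5}$$

For convex $f$, the descent lemma remains true when $D^*$ is applied to the increments.

**Lemma A.1 (Fractional descent lemma).** *Let Assumption 2.1 hold, and let $(x^t)_{t\ge0}$ be any eventually constant sequence. Put $u^t=x^{t+1}-x^t$ and $\varphi^t=f^{t+1}-f^t$. Then, for all $t\ge0$,*
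$$(D^*\varphi)^t\le\langle g^t,(D^*u)^t\rangle+\frac L2\|(D^*u)^t\|^2.$$

*Proof.* Summation by parts gives
$$\sum_jc_ju^{t+j}=\sum_j(c_j-c_{j+1})(x^{t+1+j}-x^{t+1}),$$
and the analogous identity holds for $\varphi$. The weights are nonnegative, so convexity at $x^{t+1}$ yields
$$\sum_jc_j\varphi^{t+j}\ge\Big\langle g^{t+1},\sum_jc_ju^{t+j}\Big\rangle.$$
The standard inequality for smooth convex functions gives
$$\varphi^t\le\langle g^{t+1},u^t\rangle-\frac1{2L}\|g^{t+1}-g^t\|^2.$$
Subtracting, we obtain
$$(D^*\varphi)^t\le\langle g^{t+1},(D^*u)^t\rangle-\frac1{2L}\|g^{t+1}-g^t\|^2.$$
Young's inequality for $\langle g^{t+1}-g^t,(D^*u)^t\rangle$ finishes the proof. ∎

**Lemma A.2 (Convex case).** *Let Assumptions 2.1 and 2.2 hold. Let $0<q<1/2$, $\rho=\cos(\pi q)$, $0<2\gamma L<\rho$ and $\tau=(\gamma\mu)^{-1/(1+q)}$. Then Algorithm 1 satisfies*
$$(\rho-2\gamma L)\|g\|_T\le\|e\|_T+3\sqrt\tau\,\|g^0\|.$$

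*Proof.* Freeze the trajectory by setting $x^t=x^T$ for $t>T$, and set $m^t=e^t=0$ outside $0\le t<T$. Then $u^t=-\gamma m^t$ for all $t\ge0$. Define
$$w=Dm,\quad y=D^*m,\quad \tilde g=w-e,\quad W=\|w\|=\|y\|,\quad E=\sqrt\tau\,\|g^0\|.$$
For $0\le t<T$ we have $w^t=a^t$, hence $\tilde g^t=g^t$. Also, $\tilde g^t=0$ for $t<0$, and $y^t=0$ for $t\ge T$. In particular, $\|g\|_T\le\|\tilde g\|$.

Sum Lemma A.1 over $0\le t<T$. The left side telescopes to $\sum_jc_j(f^j-f^0)$, so
$$\langle\tilde g,y\rangle\le\frac{\gamma L}2W^2+\frac1\gamma\sum_{j\ge1}c_j(f^0-f^j).\tag{6}$$

We split the sum at $J=\lfloor\tau\rfloor$. Since $x^j-x^0=-\gamma\sum_{t=0}^{j-1}K_{j-1-t}w^t$, convexity and Cauchy–Schwarz give
$$f^0-f^j\le\|g^0\|\,\|x^j-x^0\|\le\gamma K_{j-1}\sqrt j\,W\|g^0\|.$$
By (4), the terms with $j\le J$ contribute at most $qW\|g^0\|\sum_{j\le J}j^{-1/2}\le EW$ to the right side of (6).

For $j>J$, the PL condition gives $f^0-f^j\le\|g^0\|^2/(2\mu)$. By (4), these terms contribute at most $\tau^{-q}\|g^0\|^2/(2\gamma\mu)=E^2/2$. Thus
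$$\langle\tilde g,y\rangle\le\frac{\gamma L}2W^2+EW+\frac{E^2}2.$$

If $W\le E$, then $\|\tilde g\|\le\|e\|+E$, and we are done. Otherwise, put
$$\eta=\tfrac12\gamma LW+\tfrac32E,\qquad g'=\tilde g-\eta\,y/W.$$
Then $\langle g',y\rangle\le0$, while by (5) the angle between $w$ and $y$ is at most $\pi q$. So either $g'=0$, or the angle between $g'$ and $w$ is at least $\pi/2-\pi q$. In both cases, $\rho\|g'\|\le\|w-g'\|\le\|e\|+\eta$. Hence
$$\rho\|\tilde g\|\le\|e\|+2\eta=\|e\|+\gamma LW+3E.$$
Since $W\le\|\tilde g\|+\|e\|$, we get $(\rho-\gamma L)\|\tilde g\|\le(1+\gamma L)\|e\|+3E$. Divide by $1+\gamma L$ and use $(\rho-\gamma L)/(1+\gamma L)\ge\rho-2\gamma L$. ∎

Now let $f$ be quadratic. Along a Hessian eigenvector with eigenvalue $\lambda$, any stationary method satisfies $P\cdot\big(\hat g-\frac{g^0}{1-z}\big)+\lambda Q\cdot(\hat g+\hat e)=0$ as formal power series. Equivalently,
$$\hat g=\frac{P}{(1-z)(P+\lambda Q)}\,g^0-\frac{\lambda Q}{P+\lambda Q}\,\hat e.\tag{7}$$
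We use the following consequence of Parseval's identity and causality. Multiplication by an analytic function bounded by $K$ on the unit disk has operator norm at most $K$ with respect to $\|\cdot\|_T$.

**Lemma A.3 (Quadratic case).** *Let $f$ be a quadratic satisfying Assumptions 2.1 and 2.2. Let $0<q<1$, $\rho'=\cos(\pi q/2)-\sqrt{\gamma L}>0$ and $\tau=(\gamma\mu)^{-1/(1+q)}$. Then Algorithm 1 satisfies*
$$\rho'\|g\|_T\le\|e\|_T+\sqrt\tau\,\|g^0\|.$$

*Proof.* The gradient has no component in the kernel of the Hessian, and the other eigenvalues lie in $[\mu,L]$. Fix such a $\lambda$ and $|z|\le1$. Put $p=1+q$, $s=\gamma\lambda\le1$ and $S=\max\{s,|1-z|^p\}$.

Since $|\arg(1-z)^p|\le p\pi/2$, we have $|(1-z)^p+s|\ge\cos(\pi q/2)\,S$. Also,
$$s|1-z|\le sS^{1/p}\le s^{1/p}S\le\sqrt{\gamma L}\,S.$$
Therefore
$$|P+\lambda Q|=|(1-z)^p+sz|\ge\rho'S.\tag{8}$$

The second fraction in (7) is thus bounded by $1/\rho'$. The first is bounded by $S^{-1/p}/\rho'$, and $S^{1/p}\ge\max\{1/\tau,|1-z|\}$. Using $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$, we get
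$$\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{\max\{1/\tau,|1-e^{i\omega}|\}^2}\le\frac12\int_0^\infty\frac{dv}{\max\{1/\tau,v\}^2}=\tau.$$
This proves the claim along each eigenvector. Minkowski's inequality combines the eigenvectors. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* We have $2\gamma L\le\sqrt{\gamma L}=\delta/2$. Put $\rho'=\alpha+\delta/2$. In both cases, Lemmas A.2 and A.3 give, on every sample path,
$$\rho'\|g\|_T\le\|e\|_T+3\sqrt\tau\,\|g^0\|.$$

Let $\bar g^t$ be the mean of the honest stochastic gradients, and let $\mathbb E_t$ condition on the past. The honest dispersion about $\bar g^t$ is at most the dispersion about $g^t$. So Assumptions 2.3–2.5 give
$$\mathbb E_t\|a^t-\bar g^t\|^2\le N^2+\alpha^2\|g^t\|^2,\qquad\mathbb E_t\|\bar g^t-g^t\|^2\le\sigma^2/h,$$
where $N^2=\kappa(G^2+\sigma^2)$. By induction, all iterates have finite second moments. With $X^2=\mathbb E\|g\|_T^2/T$, Minkowski's inequality yields
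$$\rho'X-\sqrt{N^2+\alpha^2X^2}\le\frac\sigma{\sqrt h}+3\sqrt{\tau/T}\,\|g^0\|.$$

As a function of $X$, the left side has slope at least $\delta/2$ and vanishes at $X_0=N/\sqrt{\rho'^2-\alpha^2}$. Hence
$$X\le X_0+\frac{2\sigma}{\delta\sqrt h}+\frac6\delta\sqrt{\tau/T}\,\|g^0\|.$$
Square this, using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $\rho'^2-\alpha^2\ge(\rho^2-\alpha^2)/4$. ∎

*Proof of Corollary 3.2.* By Theorem 3.1, a stage turns an expected squared gradient $Y$ into at most $Y/2+\mathcal E$. Iterating gives the stated bound. Also, $T_0=\mathcal O(\delta^{-4}\chi^{1/(1+q)})$.

In item 1, $\rho^2-\alpha^2=(1+\alpha)/2-\alpha^2\ge(1-\alpha^2)/2$.

In item 2, concavity of the cosine gives $\delta=\cos((1-1/\ell)\theta)-\cos\theta\ge(1-\alpha)/\ell$. The exponent $1/(1+q)$ exceeds $\pi/(\pi+\theta)$ by at most $1/\ell$, and $\chi^{1/\ell}\le3$. The same argument applies in case (b). ∎

## B. Proof of Theorem 3.3

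### B.1 Convergence

**A weighted bound for quadratics.** Put $\varrho=1/\bar r\in(1,1/r)$. The functions $P$ and $P/(1-z)$ are analytic in $|z|<1/r$. In that disk, for $\lambda\in[\mu,L]$, the function $P+\lambda Q=\frac rcz(\lambda-\Phi(rz))$ has no zero. Since $\Phi(rz)\notin\Lambda$,
$$\Big|\frac{\lambda Q}{P+\lambda Q}\Big|=\frac{\lambda}{|\lambda-\Phi(rz)|}<\frac1\alpha.$$
By compactness, there are $\alpha_2>\alpha$ and $C_1$ such that the two fractions in (7) are bounded by $C_1$ and $1/\alpha_2$, respectively, for $|z|\le\varrho$ and $\lambda\in[\mu,L]$. The second fraction vanishes at $z=0$.

Substitute $\varrho z$ for $z$ in (7). For every quadratic with spectrum in $[\mu,L]$ and every $t$, we obtain
$$\Big(\sum_{s\le t}\varrho^{2s}\|g^s\|^2\Big)^{1/2}\le C_1\|g^0\|+\frac1{\alpha_2}\Big(\sum_{s<t}\varrho^{2s}\|e^s\|^2\Big)^{1/2}.\tag{9}$$

**Local convergence.** Let $x^*$ minimize $f$, and put $v^t=\nabla^2f(x^*)(x^t-x^*)$. This is the gradient of the quadratic model at $x^*$. We have $\|\nabla f(x^t)-v^t\|\le\frac{L_2}{2\mu^2}\|v^t\|^2$, so (2) gives
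$$\|a^t-v^t\|\le\Big(\alpha+\frac{L_2}{\mu^2}\|v^t\|\Big)\|v^t\|.$$

Choose $\eta>0$ with $\alpha_1:=\alpha+L_2\eta/\mu^2<\alpha_2$, and put $C_2=C_1/(1-\alpha_1/\alpha_2)$. Suppose that the conformal method starts with $C_2\|v^0\|\le\eta$.

Apply (9) to the quadratic model, with errors $a^s-v^s$. If $\|v^s\|\le\eta$ for all $s<t$, then these errors are at most $\alpha_1\|v^s\|$, and (9) gives $\varrho^t\|v^t\|\le C_2\|v^0\|\le\eta$. By induction, this holds for every $t$. Consequently,
$$\|\nabla f(x^t)\|\le\chi\|v^t\|\le\chi\eta\,\bar r^{\,t}.$$

**The initial phase.** A plain step satisfies
$$f^{t+1}\le f^t-\frac1{2L}\big(\|g^t\|^2-\|e^t\|^2\big)\le f^t-\frac{1-\alpha^2}{2L}\|g^t\|^2.$$
So the gap, initially at most $1/(2\mu)$, contracts by the factor $1-(1-\alpha^2)/\chi$ in each round. The required starting condition therefore holds after a number of rounds that depends only on the stated constants. ∎

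### B.2 The Size of $r$

Let $\mathcal G_K$ denote the Green function of the complement of $K$ with pole at infinity. It decreases when $K$ grows, and $\mathcal G_\Lambda(0)=\log(1/r)$. Put $\phi=\pi/2-\theta$, so that $\sin\phi=\alpha$, and put $\beta=\pi/(\pi+2\theta)$. Consider the sector
$$\Sigma=\{\zeta:|\zeta|\le1,\ |\arg\zeta|\le\phi\}.$$

The map $\zeta\mapsto(-\zeta)^\beta$ sends $\{|\zeta|<1\}\setminus\Sigma$ onto the right half-disk. It turns $\mathcal G_\Sigma$ into a positive harmonic function that vanishes on the diameter. Reflection and Hopf's lemma give
$$\mathcal G_\Sigma(-s)=\Theta_\alpha(s^\beta)\qquad(0<s\le1).$$

Any $\zeta\in\cos\phi\cdot(\mu+(L-\mu)\Sigma)$ has $|\arg\zeta|\le\phi$, and $\lambda=|\zeta|/\cos\phi$ lies in $[\mu,L]$. The law of cosines gives $|\zeta-\lambda|\le\lambda\sin\phi$, so $\zeta\in\Lambda$. Hence
$$\mathcal G_\Lambda(0)\le\mathcal G_\Sigma\big(-1/(\chi-1)\big).$$

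In the other direction, $\Lambda\subset2L\Sigma$. The function $\mathcal G_\Lambda$ is positive and harmonic on the half-plane $\operatorname{Re}\zeta<(1-\alpha)\mu$, so Harnack's inequality gives
$$\mathcal G_\Lambda(0)\ge\frac{1-\alpha}{2-\alpha}\,\mathcal G_\Lambda(-\mu)\ge\frac{1-\alpha}{2-\alpha}\,\mathcal G_\Sigma\big(-1/(2\chi)\big).$$
This proves (3). ∎

## C. Proof of the Lower Bounds

### C.1 Lower Bound for All Black-Box Methods

*Proof of Theorem 4.1.* By translation, assume that $x^0=0$.

**Step 1: a polynomial bound.** The set $\Lambda$ is convex with nonempty interior, so $\Phi$ extends homeomorphically to the unit circle. Let $\omega$ be the image under $\Phi$ of the Poisson measure of the point $r$.

Let $\mathsf p$ be a real polynomial of degree at most $T$ with $\mathsf p(0)=1$. Then $z^T\mathsf p(\Phi(z))$ is analytic in the disk and equals $r^T$ at $z=r$. The Poisson formula and Jensen's inequality give $\int|\mathsf p|^2d\omega\ge r^{2T}$.

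The minimum of this integral over $\mathsf p$ equals $1/(\mathsf H^{-1})_{00}$, where $\mathsf H_{jk}=\operatorname{Re}\int\zeta^j\bar\zeta^k\,d\omega$ for $0\le j,k\le T$. This matrix is positive definite because $\omega$ has infinite support. The minimum is therefore continuous under weak approximation of $\omega$.

The open disks $\{|\zeta-\lambda|<\alpha\lambda\}$ have a dense union in $\Lambda$. So there are a number $\alpha'<\alpha$ and finitely many points $\zeta_i$, numbers $\lambda_i\in[\mu,L]$ and probabilities $w_i$ such that
$$|\zeta_i-\lambda_i|\le\alpha'\lambda_i,\qquad\sum_iw_i|\mathsf p(\zeta_i)|^2\ge r^{2T}/4\quad\text{for all such }\mathsf p.$$

**Step 2: the base instance.** Regard $A=\operatorname{diag}(\lambda_i)$ and $Z=\operatorname{diag}(\zeta_i)$ as real operators on a space $\mathbb R^k$. Then $\|(Z-A)v\|\le\alpha'\|Av\|$ for all $v$. Let $y^*_i=\sqrt{w_i}/\lambda_i$, so that $\|Ay^*\|=1$.

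Let $\Pi_t$ be the orthogonal projection onto $\mathcal K_t=\operatorname{span}_{\mathbb R}(Zy^*,\dots,Z^ty^*)$, with $\mathcal K_0=\{0\}$. By Step 1,
$$\|A(y-y^*)\|\ge r^T/2\qquad\text{for all }y\in\mathcal K_T.\tag{10}$$

**Step 3: hiding the instance.** We use a random embedding, following Woodworth and Srebro (2016). Let $Y:\mathbb R^k\to\mathbb R^d$ be a uniformly random isometry, and define
$$f(x)=\tfrac12\langle Y^\top x-y^*,A(Y^\top x-y^*)\rangle+\tfrac\mu2\|(I-YY^\top)x\|^2.$$
Answer the query $x^t$ with
$$a^t=\mu x^t+Y\big[(Z-\mu I)\Pi_tY^\top x^t-Zy^*\big].$$
This answer uses only the restriction of $Y$ to $\mathcal K_{t+1}$. Hence $x^t$ depends only on the method's randomness and on the restriction of $Y$ to $\mathcal K_t$. Conditionally on these, the vector $\Delta^t=Y(I-\Pi_t)Y^\top x^t$ satisfies
$$\mathbb E\|\Delta^t\|^2\le\frac k{d-k}\|x^t\|^2.$$
Fix $\eta\in(0,1/2)$. For large $d$, Markov's inequality shows that, with probability at least $0.9$, $\|\Delta^t\|\le\eta\|x^t\|$ for all $t\le T$. Assume this event.

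Put $\tilde x^t=x^t-\Delta^t$ and $s_t=\|\nabla f(\tilde x^t)\|$. Since $Y^\top\tilde x^t\in\mathcal K_t$, inequality (10) gives $s_t\ge r^T/2$. Also,
$$\|a^t-\mu\Delta^t-\nabla f(\tilde x^t)\|=\|(Z-A)(Y^\top\tilde x^t-y^*)\|\le\alpha's_t.$$
Strong convexity gives $\mu\|\tilde x^t\|\le1+s_t\le3r^{-T}s_t$. Therefore
$$L\|\Delta^t\|\le2\eta L\|\tilde x^t\|\le\varepsilon s_t,\qquad\varepsilon:=6\eta\chi r^{-T}.$$
It follows that
$$\|a^t-\nabla f(x^t)\|\le(\alpha'+2\varepsilon)s_t,\qquad\|\nabla f(x^t)\|\ge(1-\varepsilon)s_t.$$

For small enough $\eta$, all answers satisfy (2), and $\|\nabla f(x^T)\|\ge r^T/4$. Outside the event, replace any answer that violates (2) by the exact gradient. Averaging over $Y$ gives a fixed instance. ∎

**Remark (local momentum).** On the base instance with workers $(1\pm B)f$, consider the linear rule
$$\mathcal A(v_1,v_2)=\tfrac12(v_1+v_2)+\tfrac1{2B}(ZA^{-1}-I)(v_1-v_2).$$
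It is $(0,\kappa)$-robust. Suppose that both workers send the same linear combination of their own past gradients, and that the iterates stay in the span of the aggregates. Then $x^t\in\mathcal K_t$ by induction. So (10) also bounds R-DSGD-M, for all stepsizes and momentum parameters.

### C.2 Lower Bound for Stationary Methods

The absence of cycles forces the closed-loop response of the method to be close to the inverse generator of a random walk. Factorizing this generator then limits the size of the response.

We use the **Wiener–Hopf factorization** (Feller, 1971, Section XVIII.3). If $(\nu_j)_{j\in\mathbb Z}$ is nonnegative with sum less than one, then on the unit circle
$$1-\sum_{j\in\mathbb Z}\nu_jz^j=\Big(1-\sum_{j\ge1}u_jz^j\Big)\Big(1-\sum_{j\ge0}v_jz^{-j}\Big),\tag{11}$$
where $u_j,v_j\ge0$, $\sum u_j<1$ and $\sum v_j<1$.

*Proof of Theorem 4.2.* Put $\xi=1-\alpha^2$, $L'=L-\mu$ and $p=1+\theta/\pi$. Define
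$$R(z)=\frac1{L'}+\frac{\xi\,Q(z)}{P(z)+\mu Q(z)}.$$
This function has real coefficients, is analytic in the unit disk and is continuous on its closure. Also, $R(0)=1/L'$.

**Step 1: a sufficient condition for a cycle.** Fix $N\ge2$. For an $N$-th root of unity $z\ne1$ and $\zeta\in\mathbb C$, define $\Gamma(z,\zeta)\in\mathbb R^N$ by
$$\Gamma_0=\alpha^2-|\zeta-1|^2,\qquad\Gamma_j=-\operatorname{Re}\big[\bar\zeta R(z)(1-z^j)\big]\quad(1\le j<N).$$
We show that the method has a cycle if some finite convex combination $\sum_iw_i\Gamma(z_i,\zeta_i)$ is entrywise nonnegative.

Define $N$-periodic vector sequences by
$$v_i^t=\sqrt{w_i}\,z_i^{-t},\qquad s_i^t=\zeta_iv_i^t,\qquad y_i^t=-R(z_i)v_i^t.$$
Then $\|v^t\|=1$. The entrywise inequalities say that
$$\|s^t-v^t\|\le\alpha,\qquad\langle s^t,y^t-y^{t-j}\rangle\ge0\quad\text{for all }t,j.$$

Let $F(y)=\max\{0,\max_t\langle s^t,y-y^t\rangle\}$. This function is convex, with $F(y^t)=0$ and $s^t\in\partial F(y^t)$. The $y^t$ average to zero over a period, so $0$ minimizes $F$.

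Let $f_0(x)=\min_y\{F(y)+\frac{L'}2\|x-y\|^2\}$, and let $\operatorname{prox}(x)$ denote the minimizing $y$. Then $f_0$ is convex, $L'$-smooth and minimized at $0$. Set
$$f=f_0+\tfrac\mu2\|\cdot\|^2,\qquad x^t=y^t+v^t/L',\qquad a^t=\xi v^t+\mu x^t.$$

We have $\operatorname{prox}(y^t+s^t/L')=y^t$, and $\operatorname{prox}$ is nonexpansive. Hence
$$\|\nabla f_0(x^t)-v^t\|=L'\|y^t-\operatorname{prox}(x^t)\|\le\|s^t-v^t\|\le\alpha.$$
For any vectors $g$ and $v$,
$$\|\xi v-g\|^2-\alpha^2\|g\|^2=\xi\big(\|g-v\|^2-\alpha^2\|v\|^2\big).$$
This identity and $\langle\nabla f_0(x^t),x^t\rangle\ge0$ give
$$\|a^t-\nabla f(x^t)\|=\|\xi v^t-\nabla f_0(x^t)\|\le\alpha\|\nabla f_0(x^t)\|\le\alpha\|\nabla f(x^t)\|.$$
So (2) holds, and $\|\nabla f(x^t)\|\ge1-\alpha>0$. Finally,
$$x_i^t=-\frac{\xi Q}{P+\mu Q}(z_i)\,v_i^t,\qquad a_i^t=\frac{\xi P}{P+\mu Q}(z_i)\,v_i^t,$$
so (1) holds. We have constructed a cycle.

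**Step 2: separation.** The method has no cycle, so the convex hull of the vectors $\Gamma(z,\zeta)$ is disjoint from the nonnegative orthant. Separation gives a probability vector $(\lambda_N,\nu^N_1,\dots,\nu^N_{N-1})$ such that
$$\lambda_N\big(\alpha^2-|\zeta-1|^2\big)\le\operatorname{Re}\big[\bar\zeta R(z)M_N(z)\big],\qquad M_N(z):=\sum_j\nu_j^N(1-z^j),\tag{12}$$
for all $\zeta$ and all $N$-th roots of unity $z\ne1$.

Reindex $j$ by its residue in $(-N/2,N/2]$. Along a subsequence, $\lambda_N\to\lambda$ and $\nu_j^N\to\nu_j$ for every $j\ne0$. Put
$$M(z)=1-\lambda-\sum_{j\ne0}\nu_jz^j,\qquad\text{where}\quad\sum_{j\ne0}\nu_j\le1-\lambda.$$
For continuous $\psi$, the average of $\psi M_N$ over the $N$-th roots of unity converges to the average of $\psi M$ over the circle. This is immediate for the functions $\psi=z^j$, and it extends by density because $|M_N|\le2$.

Average (12) against nonnegative continuous weights and pass to the limit. By continuity, (12) then holds for $(\lambda,M)$ at every point of the circle.

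If $\lambda=0$, then $RM\equiv0$ on the circle. Since $M$ has mean one, $R$ would vanish on an arc, and hence identically. This contradicts $R(0)\ne0$. So $\lambda>0$.

Rescale $M$ by $1/(2\lambda)$ and choose $\zeta=1-R(z)M(z)$. The inequality becomes
$$|1-R(z)M(z)|\le\sqrt{1-\alpha^2}=\sin\theta<1\qquad(|z|=1).\tag{13}$$

**Step 3: factorization.** By (13), $M(1)\ne0$, so (11) applies. It gives $M(z)=U(z)\overline{V(z)}$ on the circle, where $U(z)=1-\sum_{j\ge1}u_jz^j$ and $V$ is a positive multiple of $1-\sum_{j\ge0}v_jz^j$. Both factors have positive real part on the closed disk, and
$$U(0)=1,\qquad|U(z)|\ge1-|z|.\tag{14}$$

By (13), $RM$ has positive real part on the circle. So $R$ has winding number zero and no zero in the closed disk. Take the analytic logarithms of $R$, $U$ and $V$ that are real on $[-1,1]$. On the circle, $\log R+\log U+\overline{\log V}$ is a continuous logarithm of $RM$ that is real at $z=1$. It is therefore the principal logarithm. Now (13) and the maximum principle give, throughout the disk,
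$$1-\sin\theta\le|RUV|\le1+\sin\theta,\qquad\big|\operatorname{Im}\log(RU/V)\big|\le\theta.$$

The map $\frac{2\theta}\pi\log\frac{1+z}{1-z}$ sends the disk conformally onto the strip $|\operatorname{Im}|<\theta$. By the Schwarz lemma,
$$|(RU/V)(z)|\le(RU/V)(0)\,\Big(\frac{1+|z|}{1-|z|}\Big)^{2\theta/\pi}.$$
Multiplying this by the bound on $|(RUV)(z)|/(RUV)(0)$, we obtain
$$\frac{|R(z)U(z)|^2}{R(0)^2}\le\frac{1+\sin\theta}{1-\sin\theta}\Big(\frac2{1-|z|}\Big)^{2\theta/\pi}\le\frac8{\alpha^2}(1-|z|)^{-2\theta/\pi}.$$
Together with (14), this yields
$$|R(z)-R(0)|\le\frac4{\alpha L'}(1-|z|)^{-p}.\tag{15}$$

**Step 4: slow motion.** On $f(x)=\mu x^2/2$ with $a^t=\mu x^t$, the recursion (1) gives
$$\sum_{t\ge0}(x^t-x^0)z^t=-\frac\mu\xi\big(R(z)-R(0)\big)\frac{x^0}{1-z}.$$
Apply Parseval's identity on the circle of radius $\varrho=1-1/(2T)$. We have $\varrho^{2T}\ge1/4$, $1/(1-\varrho^2)\le2T$ and $p\le3/2$. So (15) gives
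$$\Big(\frac1T\sum_{t=0}^{T-1}|x^t-x^0|^2\Big)^{1/2}\le\sqrt8\,\frac{4(2T)^p}{\alpha\xi(\chi-1)}|x^0|\le\frac{32\,T^p}{\alpha\xi(\chi-1)}|x^0|.$$
In the stated range of $T$, this is at most $|x^0|/2$. The triangle inequality completes the proof. ∎

### C.3 Stability of R-DSGD-P

Take the parameters of Theorem 3.1(a). By (8), $P+\mu Q$ has no zero in the closed disk.

Suppose that $(x^t,a^t)$ is a cycle. Since $P(1)=0$,
$$\gamma a^t=-\sum_{j\ge0}P_j(x^{t+1-j}-x^0).$$
Define $\tilde a^t$ by truncating this sum to $j\le t+1$. Started from rest and fed the vectors $\tilde a^t$, Algorithm 1 reproduces $x^t$ for all $t\ge0$. Since $\sum|P_j|<\infty$, we have $\tilde a^t-a^t\to0$.

Lemma A.2 and (2) now give $(\rho-2\gamma L-\alpha)\|g\|_T=o(\sqrt T)$, and the coefficient on the left is positive. This is impossible for a nonzero periodic sequence $g$. ∎
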